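# Hybrid Algorithms of Almost Linear Complexity for Variational Inequalities over Commuting Nonexpansive Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid algorithm is constructed for a strongly monotone Lipschitzian variational inequality over the nonempty common fixed point set of finitely many commuting nonexpansive mappings or semigroups in a Hilbert space. It converges strongly, and at cost $\varepsilon^{-1-o(1)}$ it finds a point whose fixed point residual and regularized gap are both at most $\varepsilon$. The proof rests on an ergodic theorem that keeps the residual small under arbitrary repeated small perturbations, at subpolynomial average cost per step. For mappings and deterministic methods in infinite dimension, the exponent $1$ is optimal, and without commutativity no exponent below $2$ is possible.

## 1. Introduction

Let $H$ be a real Hilbert space and let $\mathbb T$ be either $\{0,1,2,\dots\}$ or $[0,\infty)$. We consider families $\{T_i(\tau):\tau\in\mathbb T\}$, $1\le i\le d$, of self-mappings of $H$ such that, for all indices, times and points,

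(i) $T_i(0)=I$ and $T_i(s+t)=T_i(s)T_i(t)$,

(ii) $\|T_i(s)x-T_i(s)y\|\le\|x-y\|$,

(iii) $s\mapsto T_i(s)x$ is continuous,

(iv) $T_i(s)T_l(t)=T_l(t)T_i(s)$.

Together they form a $d$-parameter nonexpansive semigroup $S$. In discrete time this is the semigroup generated by $d$ commuting nonexpansive mappings. Its common fixed point set $\operatorname{Fix}(S)$ is closed and convex, and we always assume that it is nonempty.

Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, with $0<\eta\le\kappa$. There is exactly one $x^*\in\operatorname{Fix}(S)$ such that
$$\langle Fx^*,x^*-p\rangle\le0,\qquad\forall p\in\operatorname{Fix}(S).\tag{1.1}$$
The projection onto $\operatorname{Fix}(S)$ is rarely available. For one mapping $T$, Yamada [1] avoided it by alternating $T$ with the step $I-\lambda_nF$; see also Xu and Kim [2]. For a one-parameter semigroup, Yang et al. [3] used Cesàro means:
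$$y_n=x_n-\lambda_nFx_n,\qquad x_{n+1}=(1-\alpha_n)y_n+\frac{\alpha_n}{t_n}\int_0^{t_n}T(\tau)y_n\,d\tau .\tag{1.2}$$
Under conditions on the parameters that include $t_n\to\infty$, they showed that $x_n\to x^*$ when $\lambda_nFx_n\to0$. Means of two commuting mappings had been used by Shimizu and Takahashi [4].

These results leave open how much it costs to do without the projection. Computing a trajectory $\{T_i(\tau)x:\tau\le t\}$ will be said to *cost* $t$, so that in discrete time the cost is the number of evaluations of the mappings. Accuracy is measured by
$$\rho(x)=\max_i\sup_{h\in\mathbb T,\,h\le1}\|T_i(h)x-x\|,\qquad 
\mathcal G(x)=\sup_{p\in\operatorname{Fix}(S)}\Big\{\langle Fx,x-p\rangle-\frac{\kappa^2}{\eta}\|x-p\|^2\Big\}.\tag{1.3}$$
The residual $\rho$ vanishes exactly on $\operatorname{Fix}(S)$. The function $\mathcal G$ is Fukushima's regularized gap [5]. On $\operatorname{Fix}(S)$ it is nonnegative and vanishes only at $x^*$. It may be negative elsewhere, so both quantities must be controlled at the same point.

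For a single mapping, Sabach and Shtern [6] obtained residuals of order $1/n$ for a viscosity method. Lieder [7] found the sharp constant for Halpern's iteration, and Park and Ryu [8] proved a matching lower bound. Other quantitative results include rates of asymptotic regularity for compositions [9], rates of metastability for the hybrid method [10], and rates under Hölder error bounds [11].

For several mappings there are two obstacles. First, a deterministic method that does not use commutativity needs order $\varepsilon^{-2}$ evaluations (Proposition 3.8). Second, the standard analysis of a hybrid method requires about $1/\varepsilon$ descent steps for a gap $\varepsilon$. Solving the fixed point problem afresh after each step would then cost $\varepsilon^{-2}$, even with a solver of the best possible cost $1/\varepsilon$.

In this paper we overcome both obstacles. Theorem 3.4 gives compositions $R_0,\dots,R_{N-1}$ of shifted Cesàro means, of total cost $N^{1+o(1)}$ for fixed $d$. Like the projection, they do not increase the distance to any common fixed point. If they are applied in turn, with *arbitrary* perturbations of size at most $\delta$ in between, then *every* output has residual at most $\delta+O(1/N)$.

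In Theorem 3.6 we use these mappings in place of the means in (1.2). The resulting algorithm converges strongly to $x^*$ and finds a point with $\rho\le\varepsilon$ and $\mathcal G\le\varepsilon$ at cost
$$\varepsilon^{-1}\exp\big(O(\sqrt{\log(1/\varepsilon)})\big).\tag{1.4}$$
No error bound or compactness is assumed. To our knowledge, (1.4) is new for $d\ge2$, and Theorem 3.4 is new even for $d=1$. The constants depend on $d$ and are large, so the interest of the results is asymptotic.

## 2. Preliminaries

This section fixes the notation and records four lemmas. All time variables belong to $\mathbb T$. For $g\in\mathbb T^d$ put $T(g)=T_1(g_1)\cdots T_d(g_d)$, and let $\mathbf 1=(1,\dots,1)$. By commutativity, displacements do not increase along orbits:
$$\|T_i(h)T(g)x-T(g)x\|\le\|T_i(h)x-x\|.\tag{2.1}$$
Define
$$\omega(x,s)=\max_i\sup_{h\le s}\|T_i(h)x-x\|,\qquad \Delta(x,y)=\inf_{g\in\mathbb T^d}\|y-T(g)x\|.$$
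Thus $\rho(x)=\omega(x,1)$, and $\Delta(x,y)$ is the distance from $y$ to the orbit of $x$. Nonexpansiveness gives
$$\omega(x,s)\le2\operatorname{dist}(x,\operatorname{Fix}(S)),\qquad \Delta(x,y)\le\|x-y\|,\qquad \Delta(x,z)\le\Delta(x,y)+\Delta(y,z).\tag{2.2}$$

Fix an even integer $s\ge2$. In continuous time let $\mu$ be normalized Lebesgue measure on $[0,s]$. In discrete time let $\mu$ give mass $1/(2s)$ to each of $0,s$ and mass $1/s$ to each of $1,\dots,s-1$. In both cases $\mu$ has mean $s/2$. Suppressing the dependence on $s$, put
$$M_ix=\int T_i(\tau)x\,d\mu(\tau),$$
$$V_i(x)=\int\|T_i(\tau)x-M_ix\|^2d\mu(\tau)=\frac12\iint\|T_i(\tau)x-T_i(\tau')x\|^2d\mu(\tau)\,d\mu(\tau').$$
The mapping $M_i$ is nonexpansive and fixes each point of $\operatorname{Fix}(S)$, and $V_i(T(g)x)\le V_i(x)$. Moreover,
$$\|M_iT_i(h)x-M_ix\|\le\frac hs\|T_i(s)x-x\|.\tag{2.3}$$
Indeed, in continuous time the difference equals $s^{-1}\int_0^h(T_i(\tau+s)x-T_i(\tau)x)\,d\tau$, and (2.1) applies. In discrete time with $h=1$ it equals $(2s)^{-1}\sum_{\tau=0}^1(T_i(\tau+s)x-T_i(\tau)x)$, and general $h$ follows by summation.

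We measure the speed of a trajectory at scale $s$ by
$$L_i(x)=\min\Big\{a+2b:\ a,b\ge0,\ \ \|T_i(h)x-x\|\le\frac{ah}s+b\ \text{ for all }h\le s\Big\}.$$
The minimum is attained because the admissible pairs form a nonempty closed subset of $[0,\infty)^2$. From the definition and (2.1),
$$L_i(T(g)x)\le L_i(x)\le2\omega(x,s),\qquad \sup_{h\le s}\|T_i(h)x-x\|\le L_i(x),\qquad \|T_i(s/2)x-x\|\le\tfrac12L_i(x).\tag{2.4}$$

**Lemma 2.1** (see [12]). *If $U:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$, then $Ux=x$.*

**Lemma 2.2** (see [13]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

The next lemma is a form of Zarantonello's inequality [14].

**Lemma 2.3.** *For $U=T(g)$ and $x\in H$, we have $\|UM_ix-M_iUx\|^2\le V_i(x)-V_i(Ux)$.*

*Proof.* Since $U$ is nonexpansive and commutes with $T_i(\tau)$,
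$$V_i(Ux)+\|M_iUx-UM_ix\|^2=\int\|UT_i(\tau)x-UM_ix\|^2d\mu(\tau)\le V_i(x).\qquad\square$$

The last lemma says that a trajectory with a nearly maximal chord is nearly straight.

**Lemma 2.4.** *Let $L\ge L_i(y)$ and $\sigma=(L^2-\|T_i(s)y-y\|^2)^{1/2}$. Then*
$$\|y-2T_i(s/2)y+T_i(s)y\|\le\sigma,\qquad \|M_iy-T_i(s/2)y\|\le\tfrac32\sigma.$$

*Proof.* We may assume that $L=L_i(y)=a+2b$ with $(a,b)$ admissible. The increments of the trajectory over $[0,s/2]$ and $[s/2,s]$ have norm at most $L/2$, so the parallelogram law gives the first inequality.

Put $\beta=\|T_i(s)y-y\|$. Since $\beta\le a+b$, we have $\sigma^2\ge3b^2$. For $\tau\le s$ and $t=\tau/s$,
$$\begin{aligned}\|T_i(\tau)y-(1-t)y-tT_i(s)y\|^2&\le(1-t)(ta+b)^2+t((1-t)a+b)^2-t(1-t)\beta^2\\&=t(1-t)(a^2+4ab-\beta^2)+b^2\le\frac{\sigma^2}4+\frac{\sigma^2}3\le\sigma^2.\end{aligned}$$
Integration shows that $M_iy$ is within $\sigma$ of $\frac12(y+T_i(s)y)$. By the first inequality, this midpoint is within $\sigma/2$ of $T_i(s/2)y$. $\square$

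## 3. Main Results

We first construct the substitutes for the projection. We use the following integers, which depend only on $d$:
$$\gamma_i=(800d)^{d-i},\qquad\gamma=\sum_{i=1}^d\gamma_i,\qquad\Gamma=200d^2\gamma.$$

**Algorithm 3.1.** Given an integer $N\ge2$, put
$$J=\lceil\sqrt{\log N}\,\rceil,\qquad K=\max\{2\Gamma^2,\lceil N^{1/J}\rceil\},\qquad s_j=(2\Gamma^2K)^j\quad(0\le j\le J).$$
For an even integer $s\ge2$, an index $i$ and a point $x$, let $x^k=T(ks\mathbf 1)x$ and
$$B_k=\|T_i(s)x^k-x^k\|,\qquad e_k=\|M_ix^k-T_i(s/2)x^k\|,\qquad \vartheta_k=\big(V_i(x^k)-V_i(x^{k+1})\big)^{1/2}.$$
Select the first $k\in\{1,\dots,K^5\}$ that minimizes $B_k^2+\frac19e_k^2+K^4\vartheta_k^2$, and set $A_{i,s}x=M_ix^k$. Let $W_s=A_{d,s}\cdots A_{1,s}$. For $0\le n<K^J$, define
$$R_n=W_{s_1}W_{s_2}\cdots W_{s_{\nu(n)}},\qquad \nu(n)=\max\{1\le j\le J:\ K^{j-1}\text{ divides }n\}.\tag{3.1}$$

Thus means of length $s_j$ are taken once every $K^{j-1}$ steps, longest first. This counter schedule resembles the logarithmic method for dynamic data structures [15]. Moving along an orbit until the mappings act almost isometrically is a familiar device in nonlinear ergodic theory [16].

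The main difficulty is that, for nonlinear mappings, the many short means may undo the work of the few long ones. Motion along an orbit is harmless by (2.1), so only departures from the orbit matter. Part (b) of the next lemma charges these departures to a loss of speed. It is essential that the perturbation $\Delta(y,x)$ enters only through its square, with no mixed term.

**Lemma 3.2.** *Let $z=A_{i,s}x$, and let $B,e,\vartheta$ be the values at the selected index.*

(a) *We have $\Delta(x,z)\le e$. For all $h\le s$ and all $l$,*
$$\|T_i(h)z-z\|\le\frac{Bh}s+\vartheta,\qquad\|T_l(h)z-z\|\le\|T_l(h)x-x\|+\vartheta.$$

(b) *For every $y\in H$,*
$$B^2+\frac{e^2}9+K^4\vartheta^2\le\Big(1+\frac2K\Big)L_i(y)^2+43\,\Delta(y,x)^2.\tag{3.2}$$

*Proof.* (a) Let $k$ be the selected index. The point $T_i(s/2)x^k$ lies in the orbit of $x$, so $\Delta(x,z)\le e$. Since $x^{k+1}$ lies in the orbit of $T_l(h)x^k$, Lemma 2.3 gives
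$$\|T_l(h)z-M_iT_l(h)x^k\|^2\le V_i(x^k)-V_i(x^{k+1})=\vartheta^2.$$
Also $\|M_iT_l(h)x^k-z\|\le\|T_l(h)x^k-x^k\|\le\|T_l(h)x-x\|$. When $l=i$, (2.3) gives $\|M_iT_i(h)x^k-z\|\le Bh/s$. This proves (a).

(b) Put $L=L_i(y)$ and take $D>\Delta(y,x)$. After replacing $y$ by a point of its orbit, we have $\|x-y\|\le D$ and $L_i(y)\le L$. Let
$$y^k=T(ks\mathbf 1)y,\qquad f_k=\|T_i(s/2)y^k-y^k\|^2\le L^2/4.$$

Fix any $k\ge1$. For $n=-1,0,1,2$, let $g_n\in\mathbb T^d$ be obtained from $ks\mathbf 1$ by adding $ns/2$ to the $i$th coordinate. Put
$$y_n=T(g_n)y,\qquad u_n=T(g_n)x-y_n,$$
and put $v_n=y_{n+1}-y_n$ for $n=-1,0,1$. Then $\|u_n\|\le D$. Define $\sigma\ge0$ by $\sigma^2=L^2-\|y_2-y_0\|^2$. Since $\|y_1-y_{-1}\|\ge\|y_2-y_0\|$, Lemma 2.4 at $y_0$ and $y_{-1}$ gives
$$\|v_1-v_0\|\le\sigma,\qquad\|v_0-v_{-1}\|\le\sigma,\qquad e_k\le2D+\|M_iy_0-y_1\|\le2D+\tfrac32\sigma.\tag{3.3}$$

We now compare the two trajectories at different times. Applying $T_i(s)$ to the points $x^k$ and $y_{-1}$ gives $\|v_1+u_2\|\le\|v_{-1}+u_0\|$. By (2.1), $\|v_{-1}\|^2\le f_{k-1}$ and $\|v_1\|^2\ge f_{k+1}$. Hence
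$$2\langle v_1,u_2\rangle-2\langle v_{-1},u_0\rangle\le f_{k-1}-f_{k+1}+D^2.$$
By (3.3), the vector $v_0+v_1$ is within $\sigma$ of $2v_1$ and within $3\sigma$ of $2v_{-1}$. Therefore
$$\begin{aligned}B_k^2&=\|v_0+v_1+u_2-u_0\|^2\\&\le L^2-\sigma^2+4D^2+4\langle v_1,u_2\rangle-4\langle v_{-1},u_0\rangle+8\sigma D\\&\le L^2-\sigma^2+8\sigma D+6D^2+2(f_{k-1}-f_{k+1}).\end{aligned}$$
Using $8\sigma D\le\sigma^2/2+32D^2$ and $e_k^2/9\le\sigma^2/2+D^2$, we obtain
$$B_k^2+\tfrac19e_k^2\le L^2+39D^2+2(f_{k-1}-f_{k+1}).\tag{3.4}$$

Finally, summing over $1\le k\le K^5$ and using (2.4),
$$\sum_k2(f_{k-1}-f_{k+1})\le L^2,\qquad\sum_k\vartheta_k^2\le V_i(x)\le\tfrac12(L+2D)^2\le L^2+4D^2.$$
The minimum of $B_k^2+\frac19e_k^2+K^4\vartheta_k^2$ is at most its average. By (3.4), this average is at most
$$L^2+39D^2+\frac{L^2}{K^5}+\frac{L^2+4D^2}K\le\Big(1+\frac2K\Big)L^2+43D^2.$$
Letting $D$ decrease to the original value of $\Delta(y,x)$ proves (3.2). $\square$

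Next we consider up to $K$ perturbed applications of $W_s$. Their total departure from the orbits is only of order $\sqrt K$ times the initial displacement.

**Lemma 3.3.** *Let $s\ge2$ be even, $1\le n\le K$ and $z_t=W_sx_t$ for $0\le t<n$. Suppose that $\omega(x_0,s)\le Q$ and that $\Delta(z_{t-1},x_t)\le Q/\sqrt K$ for $1\le t<n$. Then*
$$\sum_{t<n}\Delta(x_t,z_t)\le(\Gamma-1)\sqrt K\,Q,\qquad \omega(z_t,h)\le\Gamma Q\Big(\frac hs+\frac1{K^2}\Big)\quad(t<n,\ h\le s).\tag{3.5}$$

*Proof.* Put $z_{-1}=x_0$ and $E_t=\sum_i\gamma_iL_i(z_{t-1})^2$. By (2.4), $E_0\le4\gamma Q^2$. Let $B_{t,i},e_{t,i},\vartheta_{t,i}$ be the values selected by $A_{i,s}$ in the computation of $z_t$.

By (2.2) and Lemma 3.2(a), the input of $A_{i,s}$ is at distance at most $Q/\sqrt K+\sum_{l<i}e_{t,l}$ from the orbit of $z_{t-1}$. So (3.2) with $y=z_{t-1}$ gives
$$B_{t,i}^2+\tfrac19e_{t,i}^2+K^4\vartheta_{t,i}^2\le\Big(1+\frac2K\Big)L_i(z_{t-1})^2+43d\Big(\frac{Q^2}K+\sum_{l<i}e_{t,l}^2\Big).$$
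Multiply by $\gamma_i$ and sum over $i$. Since
$$43d\sum_{i>l}\gamma_i\le\frac{43d}{800d-1}\gamma_l\le\frac{\gamma_l}{18},$$
the terms $e_{t,l}^2$ on the right can be absorbed on the left. With $X_t=\sum_i\gamma_i(B_{t,i}^2+K^4\vartheta_{t,i}^2)$, we get
$$X_t+\frac1{18}\sum_ie_{t,i}^2\le\Big(1+\frac2K\Big)E_t+\frac{43d\gamma Q^2}K.\tag{3.6}$$

Let $\Theta_t=\sum_l\vartheta_{t,l}$. Applying Lemma 3.2(a) to $A_{i,s}$ and then to the later factors of $W_s$, we find
$$\|T_i(h)z_t-z_t\|\le\frac{B_{t,i}h}s+\Theta_t\qquad(h\le s).\tag{3.7}$$
Consequently
$$L_i(z_t)^2\le(B_{t,i}+2\Theta_t)^2\le(1+1/K)(B_{t,i}^2+4K\Theta_t^2).$$
As $\Theta_t^2\le d\sum_l\vartheta_{t,l}^2$ and $4d\gamma\le K^3$, it follows that $E_{t+1}\le(1+1/K)X_t$.

By (3.6), the numbers $U_t=E_t+\frac1{18}\sum_{t'<t}\sum_ie_{t',i}^2$ therefore satisfy
$$U_{t+1}\le\exp(3/K)\big(U_t+43d\gamma Q^2/K\big).$$
Thus $U_t\le\exp(3)(4+43d)\gamma Q^2\le1000d\gamma Q^2$ for $t\le n$. The Cauchy–Schwarz inequality yields
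$$\sum_{t<n}\Delta(x_t,z_t)\le\sum_{t<n}\sum_ie_{t,i}\le(18000d^2\gamma K)^{1/2}Q\le(\Gamma-1)\sqrt K\,Q.$$
Moreover, (3.6) gives $X_t\le2043d\gamma Q^2\le(\Gamma Q/d)^2$. Hence $B_{t,i}\le\Gamma Q$ and $\Theta_t\le\Gamma Q/K^2$, and (3.7) completes the proof. $\square$

**Theorem 3.4.** *Let $S$ be a $d$-parameter nonexpansive semigroup on a real Hilbert space $H$ with $\operatorname{Fix}(S)\ne\emptyset$, and let $N\ge2$. The mappings of Algorithm 3.1 have the following properties.*

(i) *$\|R_nx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in\operatorname{Fix}(S)$.*

(ii) *Evaluating each of $R_0,\dots,R_{N-1}$ once costs at most $N\exp(c_d\sqrt{\log N})$ in total, where $c_d$ depends only on $d$.*

(iii) *If $z_n=R_ny_n$ and $\|y_{n+1}-z_n\|\le\delta$ for $0\le n<N$, then*
$$\rho(z_n)\le\delta+\frac{\operatorname{dist}(y_0,\operatorname{Fix}(S))}N,\qquad0\le n<N.\tag{3.8}$$

*Proof.* Property (i) holds for every $T(g)$ and every $M_i$, and hence for $R_n$.

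One evaluation of $A_{i,s}$ costs at most $(d+1)(K^5+1)s\le4dK^5s$. Since $N\le K^J$, the mapping $W_{s_j}$ is used at most $K^{J-j+1}$ times. As $K\le2\Gamma^2N^{1/J}$, the total cost is at most
$$\sum_{j=1}^J4d^2K^5s_jK^{J-j+1}\le8d^2K^6(2\Gamma^2)^JK^J\le8d^2K^6(2\Gamma^2)^{2J}N.$$
Now $J\le3\sqrt{\log N}$ and $K\le2\Gamma^2\exp(\sqrt{\log N})$, so (ii) follows.

To prove (iii), continue the process for $N\le n<K^J$ by $z_n=R_ny_n$ and $y_{n+1}=z_n$. Call a passage from $z_n$ to $y_{n+1}$ a *$0$-block*. A *$j$-block* consists of $K$ repetitions of an application of $W_{s_j}$ followed by a $(j-1)$-block. By (3.1), the whole process is a $J$-block that starts at $y_0$.

Let $Q_0$ be the right side of (3.8), and let $Q_j=(\Gamma K)^jQ_0$. We prove the following claim by induction on $j$.

*If a $j$-block starts at a point $x$ with $\omega(x,s_j)\le Q_j$, then every $z_n$ in it satisfies $\rho(z_n)\le Q_0$, and its endpoint $x'$ satisfies $\Delta(x,x')\le\Gamma\sqrt K\,Q_j$.*

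For $j=0$ this holds because $s_0=1$ and $\delta\le Q_0$. Let $j\ge1$. Put $x_0=x$ and $w_t=W_{s_j}x_t$, and let $x_{t+1}$ be the endpoint of the $(j-1)$-block that starts at $w_t$.

Let $0\le t<K$, and suppose that $\Delta(w_{t'},x_{t'+1})\le Q_j/\sqrt K$ for all $t'<t$. This is vacuous for $t=0$. Lemma 3.3 and $K\ge2\Gamma^2$ give
$$\omega(w_t,s_{j-1})\le\Gamma Q_j\Big(\frac1{2\Gamma^2K}+\frac1{K^2}\Big)\le Q_{j-1}.$$
The claim for $j-1$ therefore applies to the block that starts at $w_t$. It bounds the residuals in that block by $Q_0$, and it gives
$$\Delta(w_t,x_{t+1})\le\Gamma\sqrt K\,Q_{j-1}=Q_j/\sqrt K.$$
By induction on $t$, these conclusions hold for all $t<K$. From (2.2) and (3.5),
$$\Delta(x_0,x_K)\le(\Gamma-1)\sqrt K\,Q_j+K\cdot Q_j/\sqrt K=\Gamma\sqrt K\,Q_j.$$
This proves the claim.

Finally, $\omega(y_0,s_J)\le2\operatorname{dist}(y_0,\operatorname{Fix}(S))\le2NQ_0\le Q_J$. The claim for $j=J$ gives (3.8). $\square$

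We now turn to the variational inequality (1.1). An average of points with small residuals may have a much larger residual, so the algorithm returns a selected iterate.

**Algorithm 3.5.** Choose an initial point $y\in H$ and an integer $N_0\ge4$ with $2\log N_0/N_0\le\eta^2/\kappa^2$. Perform rounds of lengths $N=N_0,2N_0,4N_0,\dots$. The first round starts at $y_0=y$, and each later round starts at the point $y_N$ of the preceding one. In a round of length $N$, use the mappings of Algorithm 3.1 for this $N$ and compute
$$x_n=R_ny_n,\qquad y_{n+1}=x_n-\lambda Fx_n\quad(0\le n<N),\qquad\lambda=\frac{2\log N}{\eta N}.\tag{3.9}$$
Put $\theta=1-\eta\lambda/2$ and $w_n=\theta^{N-1-n}(1-\theta)/(1-\theta^N)$, so that $\sum_{n<N}w_n=1$. Define
$$q_n(p)=\langle Fx_n,x_n-p\rangle-\frac\eta4\|x_n-p\|^2,\qquad \xi_n=Fx_n-\frac\eta2x_n,$$
and let $\bar q=\sum w_nq_n$ and $\bar\xi=\sum w_n\xi_n$. The output $\hat x_N$ of the round is an iterate $x_n$ that minimizes
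$$b_n=\frac\eta{2\kappa^2}\|\xi_n-\bar\xi\|^2-\bar q(x_n).$$

The selection needs no further evaluations of $F$ or of the semigroup.

**Theorem 3.6.** *Let $S$ be a $d$-parameter nonexpansive semigroup on a real Hilbert space $H$ with $\operatorname{Fix}(S)\ne\emptyset$. Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, and let $x^*$ solve (1.1). Put*
$$r=\max\{\|y-x^*\|,\,2\|Fx^*\|/\eta\},\qquad G=\|Fx^*\|+\kappa r.$$
*Then the iterates of Algorithm 3.5, listed round after round, converge strongly to $x^*$. In the round of length $N$,*
$$\max_{n<N}\rho(x_n)\le\frac{2G\log N}{\eta N}+\frac rN,\qquad\mathcal G(\hat x_N)\le\varepsilon_N:=\frac{G^2\log N}{\eta N}+\frac{2\eta r^2}{N-1}.\tag{3.10}$$
*If $F=\nabla f$, then also $\min_{n<N}f(x_n)-f(x^*)\le\varepsilon_N$.*

*Up to the end of this round, the algorithm evaluates $F$ at most $2N$ times and has cost at most $2N\exp(c_d\sqrt{\log N})$. In particular, as $\varepsilon\to0$, it attains $\rho(\hat x_N)\le\varepsilon$ and $\mathcal G(\hat x_N)\le\varepsilon$ at the cost (1.4), with an implied constant depending only on $d,\eta,\kappa,r,N_0$.*

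*Proof.* First, we bound the iterates. Since $\lambda\le\eta/\kappa^2$, the mapping $I-\lambda F$ has Lipschitz constant at most $(1-2\eta\lambda+\kappa^2\lambda^2)^{1/2}\le\theta$. By Theorem 3.4(i),
$$\|y_{n+1}-x^*\|\le\theta\|x_n-x^*\|+\lambda\|Fx^*\|\le\theta\|y_n-x^*\|+(1-\theta)r.$$
Thus all $x_n$ and $y_n$ lie within $r$ of $x^*$, and $\|Fx_n\|\le G$. Theorem 3.4 with $\delta=\lambda G$ gives the residual estimate in (3.10). The bounds on the work follow by summing over the rounds.

Next, we estimate the gap. For $p\in\operatorname{Fix}(S)$,
$$\|y_{n+1}-p\|^2\le\|x_n-p\|^2-2\lambda\langle Fx_n,x_n-p\rangle+\lambda^2G^2.\tag{3.11}$$
Together with Theorem 3.4(i), this implies
$$2\lambda q_n(p)\le\theta\|y_n-p\|^2-\|y_{n+1}-p\|^2+\lambda^2G^2.$$
Multiply by $w_n$ and sum. The distance terms telescope, and $\theta^N\le1/N$, so
$$\bar q(p)\le\frac{\eta\|y_0-p\|^2}{4(N-1)}+\frac{\lambda G^2}2.\tag{3.12}$$
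If $F=\nabla f$, strong convexity gives $f(x_n)-f(x^*)\le q_n(x^*)$, and the assertion about $f$ follows.

For general $F$, put $Z=\sum_{m,n}w_mw_n\|x_m-x_n\|^2$. By strong monotonicity,
$$q_m(x_n)+q_n(x_m)\ge\frac\eta2\|x_m-x_n\|^2,$$
so $\sum w_n\bar q(x_n)\ge\eta Z/4$. Strong monotonicity also shows that $F-\frac\eta2I$ is $\kappa$-Lipschitzian, so $\sum w_n\|\xi_n-\bar\xi\|^2\le\kappa^2Z/2$. Hence $\sum w_nb_n\le0$, and the selected index $n$ has $b_n\le0$.

The function $q_n-\bar q$ is affine with gradient $\bar\xi-\xi_n$, and $q_n(x_n)=0$. For the selected index we therefore have
$$q_n(p)-\bar q(p)=-\bar q(x_n)+\langle \xi_n-\bar\xi,x_n-p\rangle\le b_n+\frac{\kappa^2}{2\eta}\|x_n-p\|^2\le\frac{\kappa^2}{2\eta}\|x_n-p\|^2.$$
Combine this with (3.12) and $\|y_0-p\|^2\le2\|x_n-p\|^2+8r^2$. Since $N\ge4$ and $\eta\le\kappa$,
$$\langle Fx_n,x_n-p\rangle\le\varepsilon_N+\Big(\frac\eta4+\frac\eta{2(N-1)}+\frac{\kappa^2}{2\eta}\Big)\|x_n-p\|^2\le\varepsilon_N+\frac{\kappa^2}\eta\|x_n-p\|^2.$$
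The index $n$ does not depend on $p$, so $\mathcal G(\hat x_N)\le\varepsilon_N$. Since $G\le(\eta/2+\kappa)r$, taking $N$ of order $\varepsilon^{-1}\log(1/\varepsilon)$ gives (1.4).

Finally, we prove strong convergence. Number the iterates of all rounds consecutively, and let $\lambda_n$ be the step used at $x_n$. Then $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $\rho(x_n)\to0$. By Lemma 2.1, every weak cluster point of the bounded sequence $\{x_n\}$ lies in $\operatorname{Fix}(S)$. So (1.1) gives $\limsup\langle Fx^*,x^*-x_n\rangle\le0$. By (3.11), Theorem 3.4(i) and strong monotonicity,
$$\|x_{n+1}-x^*\|^2\le(1-2\eta\lambda_n)\|x_n-x^*\|^2+2\lambda_n\langle Fx^*,x^*-x_n\rangle+\lambda_n^2G^2.$$
Lemma 2.2, applied from an index beyond which $2\eta\lambda_n\le1$, shows that $x_n\to x^*$. $\square$

Theorem 3.4 requires no relation between successive perturbations. It therefore also allows the projection in Zinkevich's online gradient method [17] to be replaced.

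**Corollary 3.7.** *In the setting of Theorem 3.4, let $x_n=R_ny_n$ and $y_{n+1}=x_n-N^{-1/2}v_n$ for $0\le n<N$. Here $v_n\in\partial f_n(x_n)$, and $f_n:H\to\mathbb R$ is any convex $G$-Lipschitzian function, possibly chosen after $x_n$ is known. Then, for all $p\in\operatorname{Fix}(S)$,*
$$\frac1N\sum_{n<N}\big(f_n(x_n)-f_n(p)\big)\le\frac{\|y_0-p\|^2+G^2}{2\sqrt N},\qquad\max_{n<N}\rho(x_n)\le\frac G{\sqrt N}+\frac{\|y_0-p\|}N.$$

*Proof.* Theorem 3.4(i) and convexity give
$$\|y_{n+1}-p\|^2\le\|y_n-p\|^2-2N^{-1/2}\big(f_n(x_n)-f_n(p)\big)+G^2/N.$$
Summation proves the first estimate. The second follows from (3.8). $\square$

We end by showing that, in discrete time, the exponent in (1.4) cannot be lowered and commutativity cannot be omitted. Part (i) below is due to Park and Ryu [8], and (ii) is a variant of their shift construction. Both apply to (1.1) with $F=I$ and initial point $0$, in which case $r\le2$.

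**Proposition 3.8.** *Let $H$ be infinite dimensional. Consider a deterministic method that evaluates the given mappings at $n-1$ adaptively chosen points and then returns a point $x$.*

(i) *For some nonexpansive mapping with a fixed point of norm $1$, we have $\rho(x)\ge2/n$.*

(ii) *For some nonexpansive $T_1,T_2$, not required to commute, with a common fixed point of norm $1$, we have $\max_i\|T_ix-x\|\ge n^{-1/2}$.*

*Proof.* Denote the query points by $y_1,\dots,y_{n-1}$, and put $y_n=x$ and $a=n^{-1/2}$. Fix a unit vector $u_0$. Once $y_k$ is known, choose a unit vector $u_k$ orthogonal to $u_0,\dots,u_{k-1},y_1,\dots,y_k$. Put
$$Uy=\sum_{j=1}^{n-1}\langle y,u_j\rangle u_{j+1},\qquad p=a\sum_{j=1}^nu_j.$$
For $v\in\{u_1,u_0,-u_0\}$ define $T^vy_k=Uy_k+a(u_1+v)$ and $T^vp=p$. Since $y_k\perp u_j$ for $j\ge k$, the value $T^vy_k$ depends only on vectors already chosen when $y_k$ is answered.

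We have $\|U\|\le1$, $\|p\|=1$, and
$$\|T^vy_k-p\|^2=a^2+\sum_{j=1}^{n-1}(\langle y_k,u_j\rangle-a)^2\le\|y_k-p\|^2.$$
So $T^v$ is nonexpansive on $\{y_1,\dots,y_n,p\}$. By the Kirszbraun–Valentine theorem [12], it extends to a nonexpansive self-mapping of $H$.

For (i), answer with $T=T^{u_1}$. Then $\|Tx-x\|\ge\langle Tx-x,p\rangle=2a^2$. For (ii), answer with $T_1=T^{u_0}$ and $T_2=T^{-u_0}$. Then $\|T_1x-T_2x\|=2a$, so one of the two residuals is at least $a$. $\square$

We do not know whether the subpolynomial factor in (1.4) can be removed.
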